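\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=20mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Stochastic Gradient Hamiltonian Monte Carlo:\\ A Short Proof of the Non-Convex Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chau and R\'asonyi \cite{cr} bounded the population risk of Stochastic Gradient Hamiltonian Monte Carlo (SGHMC) for smooth dissipative losses, uniformly in the number of iterations. We give a short, self-contained proof of their theorem. A shift of the Gaussian noise shows that the algorithm forgets its starting point, and a one-step comparison shows that it almost preserves the Gibbs measure. The proof needs no stochastic calculus, no contraction theorem for the Langevin diffusion and no time-uniform moment bounds beyond the second. It also improves the step size term from $\lambda^{1/(2p)}$ to $\lambda$.
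\end{abstract}

\section{Introduction}
All random variables are defined on a probability space $(\Omega,\mathcal F,P)$. Given a loss $f:\R^d\times\mathcal Z\to\R$, not necessarily convex in its first argument, and a random element $Z$ of $\mathcal Z$ with unknown law $\mu$, the task is to approach
\[
F^*:=\min_{x\in\R^d}F(x),\qquad F(x):=E[f(x,Z)].
\]
What is available is an i.i.d.\ sample $\Z=(Z_1,\dots,Z_n)$ from $\mu$. A realization $\z$ of the sample and an inverse temperature $\beta>0$ determine the empirical risk and its Gibbs measure,
\[
F_\z(x):=\frac1n\sum_{i=1}^nf(x,z_i),\qquad
\pi_\z(dx,dv)\propto\exp\Big(-\beta\Big(F_\z(x)+\frac12\|v\|^2\Big)\Big)dx\,dv .
\]

SGHMC samples approximately from $\pi_\z$ using noisy gradients. Let $U_\z$ be a random element of a measurable space $\mathcal U$, and let $g:\R^d\times\mathcal U\to\R^d$ satisfy
\begin{equation}\label{unbiased}
E[g(x,U_\z)]=\nabla F_\z(x),\qquad x\in\R^d .
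\end{equation}
Fix a friction $\gamma>0$ and a step size $\lambda>0$, and put $s:=\sqrt{2\gamma\lambda/\beta}$. Given $\Z=\z$, the iterates $Y_k=(X_k,V_k)$ are
\begin{equation}\label{algo}
X_{k+1}=X_k+\lambda V_k,\qquad
V_{k+1}=V_k-\lambda[\gamma V_k+g(X_k,U_{\z,k})]+s\,\xi_{k+1}.
\end{equation}
Here the $U_{\z,k}$ are copies of $U_\z$, the $\xi_k$ are standard Gaussian vectors in $\R^d$, the initial state $Y_0$ has law $\mu_0$, and all of these are independent.

Write $\mu_{\z,k}$ for the law of $Y_k$ given $\Z=\z$, and $\nu(\varphi)$ for $\int\varphi\,d\nu$. Following \cite{rrt,cr}, we split the risk into a sampling error, a generalization error and the suboptimality of the Gibbs measure:
\begin{equation}\label{decomp}
E[F(X_k)]-F^*=\underbrace{E[\mu_{\Z,k}(F)-\pi_\Z(F)]}_{\mathcal T_1}
+\underbrace{E[\pi_\Z(F)-\pi_\Z(F_\Z)]}_{\mathcal T_2}
+\underbrace{E[\pi_\Z(F_\Z)]-F^*}_{\mathcal T_3}.
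\end{equation}
We prove the bounds for all three terms. The results are stated in Section \ref{sec_main} and compared with earlier work in Section \ref{sec_related}. Section \ref{sec_proofs} contains the proofs, which use four elementary estimates collected in Section \ref{sec_tech}.

\emph{Notation and conventions.} Points of $\R^{2d}$ are written $y=(x,v)$. The Euclidean norm is $\|\cdot\|$ and the norm of $L^p(P)$ is $\|\cdot\|_p$. For a cost $\rho$, $\W_\rho(\nu,\nu')$ is the infimum of $E[\rho(Y,Y')]$ over all couplings $Y\sim\nu$, $Y'\sim\nu'$. The usual Wasserstein distance of order $p$ is $\W_p$, and $\KL$ is relative entropy. The letter $K$ denotes positive constants that depend only on $\gamma$ and on the parameters $A_0,B,M,m,b$ below. The letter $C$ denotes constants of the form $(1+\beta^{-1})^Ke^{K(\beta+d)}$. Both may change from line to line. Neither depends on $k,\lambda,\delta,n,\z$ or $\mu_0$.

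\section{Assumptions and main results}\label{sec_main}
We work under the hypotheses of \cite{cr}, except that the last one is weakened.
\begin{assumption}\label{as_bound}
For each $z$, the function $f(\cdot,z)$ is non-negative and $C^1$, with $f(0,z)\le A_0$ and $\|\nabla f(0,z)\|\le B$.
\end{assumption}
\begin{assumption}\label{as_lip}
For each $z$, the gradient $\nabla f(\cdot,z)$ is $M$-Lipschitz, where $M>0$.
\end{assumption}
\begin{assumption}[Dissipativity]\label{as_diss}
For some $m>0$ and $b\ge0$, we have $\langle x,\nabla f(x,z)\rangle\ge m\|x\|^2-b$ for all $x,z$.
\end{assumption}
\begin{assumption}\label{as_g}
For each $u$, the map $g(\cdot,u)$ is $M$-Lipschitz and $\|g(0,u)\|\le B$.
\end{assumption}
\begin{assumption}\label{as_var}
For some $\delta>0$, we have $E\|g(x,U_\z)-\nabla F_\z(x)\|^2\le2\delta(M^2\|x\|^2+B^2)$ for all $x,\z$.
\end{assumption}
\begin{assumption}\label{as_init}
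The initial law $\mu_0$ has a finite second moment.
\end{assumption}
Throughout, the step size satisfies
\begin{equation}\label{step}
0<\lambda\le\min\Big\{1,\ \frac{\gamma}{2(M+\gamma^2)},\ \frac{\gamma m}{6M^2}\Big\}.
\end{equation}
In particular $2\gamma\lambda<1$.
\begin{remark}
In \cite{cr}, $\mu_0$ is required to have an exponential moment. A restriction on $\lambda$ is unavoidable, since (\ref{algo}) diverges for large steps even when the loss is quadratic. In \cite{cr} the restriction is imposed in the moment lemmas, and it implies (\ref{step}); see Section \ref{sec_const}.
\end{remark}

The bound of \cite{cr} measures the initial error with the following semimetric from \cite{egz}:
\begin{align*}
\rho(y,y')&:=h\big(\alpha_c\|x-x'\|+\|x-x'+\gamma^{-1}(v-v')\|\big)\big(1+\varepsilon_c\mathcal V(y)+\varepsilon_c\mathcal V(y')\big),\\
\mathcal V(y)&:=\beta F_\z(x)+\frac\beta4\big(\|\gamma x+v\|^2+\|v\|^2-\lambda_c\gamma^2\|x\|^2\big).
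\end{align*}
We allow any $\alpha_c,\varepsilon_c>0$, any $\lambda_c\in(0,1/4]$ and any concave non-decreasing $h$ with $h(0)=0<h(1)$. This covers the choice made in \cite{cr}. Our proofs use the simpler cost
\[
\rho_0(y,y'):=\min\{1,\|y-y'\|\}\,(1+\|y\|^2+\|y'\|^2),
\]
which satisfies $\rho_0\le C_\rho\,\rho$ for the constant $C_\rho$ of Lemma \ref{lem_rho}. Let $\mathcal C$ be the class of functions $\varphi:\R^{2d}\to\R$ with
\[
|\varphi(y)-\varphi(y')|\le\|y-y'\|(1+\|y\|+\|y'\|)\qquad\text{for all }y,y'.
\]
We first state a bound on the sampling error.

\begin{theorem}\label{thm_sampling}
There are constants $C$ and $c\ge e^{-K(\beta+d)}$ such that, for all $\z$, $k\ge0$ and $1\le p\le2$,
\[
\sup_{\varphi\in\mathcal C}|\mu_{\z,k}(\varphi)-\pi_\z(\varphi)|\le C\mathcal E_k(\z),\qquad
\W_p(\mu_{\z,k},\pi_\z)^p\le C\mathcal E_k(\z),
\]
where $\mathcal E_k(\z):=\lambda+\sqrt\delta+\W_{\rho_0}(\mu_0,\pi_\z)\,e^{-ck\lambda}$.
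\end{theorem}
\begin{proof}See Section \ref{sec_sampling}.\end{proof}

For the main theorem, let $\sigma=\sigma(\z,k)$ be the larger of the two $L^{p/(p-1)}$ norms of $\|x\|$ under $\mu_{\z,k}$ and under $\pi_\z$. As in \cite{rrt,cr}, we call $c_{LS}$ a logarithmic Sobolev constant if the $x$-marginal $\pi$ of every $\pi_\z$ satisfies
\begin{equation}\label{lsi}
\KL(\nu\,|\,\pi)\le\frac{c_{LS}}2\int\Big\|\nabla\log\frac{d\nu}{d\pi}\Big\|^2d\nu
\end{equation}
for all probability measures $\nu$ with a positive $C^1$ density.

\begin{theorem}[{\cite[Theorem 2.9]{cr}}, with two additions]\label{thm_main}
Let $1<p\le2$ and let $c_{LS}$ be a logarithmic Sobolev constant. There are $\tilde C,C_*,c_*>0$, independent of $k,\lambda,\delta,n,\z$ and $\mu_0$, such that
\[
E[F(X_k)]-F^*\le E[\mathcal B_1(\Z)]+\mathcal B_2+\mathcal B_3
\]
for all $k\ge0$, where
\begin{align*}
\mathcal B_1(\z)&:=(M\sigma+B)\Big(\tilde C\big(\lambda^{1/(2p)}+\delta^{1/(2p)}\big)+C_*\W_\rho(\mu_0,\pi_\z)^{1/p}e^{-c_*k\lambda}\Big),\\
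\mathcal B_2&:=\frac{4\beta c_{LS}}n\Big(\frac{M^2}m(b+d/\beta)+B^2\Big),\\
\mathcal B_3&:=\frac d{2\beta}\log\Big(\frac{eM}m\Big(\frac{b\beta}d+1\Big)\Big).
\end{align*}
In addition:
\begin{itemize}
\item[(a)] $\mathcal B_1(\z)$ can be replaced by $C\mathcal E_k(\z)$;
\item[(b)] $c_{LS}$ can be replaced by a constant $C$, without assuming (\ref{lsi}).
\end{itemize}
\end{theorem}
\begin{proof}See Section \ref{sec_mainproof}.\end{proof}

The average of $\mathcal B_1$ over the data is left implicit in \cite{cr}. The bound in (a) does not involve $\sigma$, so it is uniform in $k$ without any estimate on higher moments.

\begin{corollary}
Let $1\le p\le2$ and $\varepsilon>0$, and take $C,c$ from Theorem \ref{thm_sampling}. Then $\W_p(\mu_{\z,k},\pi_\z)\le\varepsilon$ provided that
\[
\lambda+\sqrt\delta\le\frac{\varepsilon^p}{2C},\qquad k\ge\frac1{c\lambda}\log\frac{2C\,\W_{\rho_0}(\mu_0,\pi_\z)}{\varepsilon^p}.
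\]
\end{corollary}
\begin{proof}These conditions give $C\mathcal E_k(\z)\le\varepsilon^p$.\end{proof}

\section{Related work and our contributions}\label{sec_related}
The decomposition (\ref{decomp}) and the bounds $\mathcal B_2$, $\mathcal B_3$ are due to Raginsky, Rakhlin and Telgarsky \cite{rrt}. Gao, G\"urb\"uzbalaban and Zhu \cite{ggz} analyzed SGHMC with a discretization error that grows with $k$, and \cite{cr} made this error uniform. Akyildiz and Sabanis \cite{as} then weakened the assumptions and removed the term in $\delta$, an improvement we do not pursue. Both \cite{cr} and \cite{as} restart the underdamped Langevin diffusion from the iterates on successive time blocks. They control the resulting errors by time-uniform higher moment bounds and by the contraction theorem of Eberle, Guillin and Zimmer \cite{egz}, whose proof combines reflection and synchronous couplings with a specially designed concave distance.

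Discretized kinetic dynamics have also been studied directly. Chak and Monmarch\'e \cite{cm} and Schuh and Whalley \cite{sw} prove Wasserstein contraction by discrete reflection couplings, mainly for potentials that are strongly convex outside a ball, and derive bias estimates. Durmus, Enfroy, Moulines and Stoltz \cite{dems} prove minorization and weighted total variation ergodicity uniformly in the step size, by treating the scheme as a perturbed Gaussian process. The first step of our Theorem \ref{thm_contr} is a statement of that kind. These three papers are the closest to our route.

The devices we use are known individually. The noise shift in Lemma \ref{lem_shift} is a discrete coupling by change of measure \cite{atw}, applied to kinetic diffusions by Guillin and Wang \cite{gw}; see \cite{ac,acz} for related discrete-time arguments. The weighted seminorm in Theorem \ref{thm_contr} comes from Hairer and Mattingly's proof of Harris' theorem \cite{hm}. The Lyapunov function is of the type used in \cite{msh,egz,ggz}. The reference step in Lemma \ref{lem_step} is Hamiltonian flow followed by Horowitz's partial refreshment \cite{hor}, and it serves the same purpose in \cite{bk,cm}. The principle of combining convergence of the numerical chain with an error estimate at stationarity is developed in \cite{de}. Identity (\ref{symkl}) is a replace-one form of the description of the Gibbs generalization error by symmetrized relative entropy \cite{abtrw}.

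Our contribution is an arrangement of these ideas in which the long parts of the earlier proofs are not needed.
\begin{itemize}
\item One explicit likelihood ratio gives both the overlap required for Harris' argument and the Lipschitz regularity required for the error analysis. It replaces the reflection couplings of \cite{egz,cm,sw} and the minorization analysis of \cite{dems}.
\item The discretization error is computed for a single step, started from $\pi_\z$. No interpolated or restarted processes appear. The only time-uniform moment estimate is a quadratic drift inequality.
\item The constant in $\mathcal B_2$ follows from (\ref{lsi}) by symmetry, without the Otto--Villani theorem used in \cite{rrt}.
\item The conclusion is stronger. The risk bound is of first order in $\lambda$, and the step size term in $\W_p$ is $\lambda^{1/p}$ instead of $\lambda^{1/(2p)}$.
\end{itemize}
Besides elementary inequalities, the proofs of Theorems \ref{thm_sampling} and \ref{thm_main} quote only two classical facts: Hamiltonian flows preserve volume, and Kantorovich--Rubinstein duality.

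\section{Proofs}\label{sec_proofs}
Fix $\z$. Let $Y^y_k$ be the chain (\ref{algo}) started at $y$, and let $Q$ be its transition operator, so that $Q^k\varphi(y)=E[\varphi(Y_k^y)]$. Define
\[
H(y):=1+F_\z(x)+\tfrac14\|\gamma x+v\|^2+\tfrac14\|v\|^2 .
\]
Since $0\le F_\z(x)\le A_0+B\|x\|+M\|x\|^2/2$, we have
\begin{equation}\label{Hquad}
K^{-1}(1+\|y\|^2)\le H(y)\le K(1+\|y\|^2).
\end{equation}
Expanding one step of (\ref{algo}) (Lemma \ref{lem_drift}) gives constants $\kappa=1/K\le1$ and $R=K(1+d/\beta)$ such that
\begin{equation}\label{drift}
Q^kH\le e^{-\kappa k\lambda}H+R,\qquad k\ge0 .
\end{equation}
We set $N:=\lceil2/(\kappa\lambda)\rceil$. Then $2\le N\lambda\le3/\kappa$ and $Q^NH\le H/4+R$.

\subsection{A contraction result}\label{sec_contr}
A change of the starting point can be undone in $N$ steps by shifting the Gaussian noise.

\begin{lemma}\label{lem_shift}
For any $y,y'$ there is a random variable $L>0$ with $E[L]=1$ and $E[L^2]\le e^{K\beta\|y-y'\|^2}$ such that
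\[
Q^N\psi(y')=E[L\,\psi(Y^y_N)]
\]
for every measurable $\psi$ of at most quadratic growth.
\end{lemma}
\begin{proof}
Fix a smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put
\[
a(t):=\chi(t)\big(x'-x+t(v'-v)\big),\qquad a_j:=a(j\lambda),\qquad w_j:=(a_{j+1}-a_j)/\lambda .
\]
Then $(a_0,w_0)=y'-y$ and $(a_N,w_N)=0$. The function $a$ and its first two derivatives are bounded by $K\|y-y'\|$, hence so are $a_j$, $w_j$ and $(w_{j+1}-w_j)/\lambda$.

Write $Y_j^y=(X_j,V_j)$. The sequence $(X_j+a_j,V_j+w_j)$ starts at $y'$ and equals $Y^y_N$ at time $N$. It satisfies (\ref{algo}) with $\xi_{j+1}$ replaced by $\xi_{j+1}+\eta_j$, where
\[
s\,\eta_j:=w_{j+1}-w_j+\lambda\gamma w_j+\lambda\big[g(X_j+a_j,U_{\z,j})-g(X_j,U_{\z,j})\big].
\]
By Assumption \ref{as_g}, we have surely $\sum_{j<N}\|\eta_j\|^2\le KN\lambda^2s^{-2}\|y-y'\|^2\le K\beta\|y-y'\|^2$. Define
\[
L=L(\eta):=\prod_{j<N}\exp\big(-\langle\eta_j,\xi_{j+1}\rangle-\|\eta_j\|^2/2\big).
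\]
The vector $\eta_j$ depends only on $U_{\z,0},\dots,U_{\z,j}$ and $\xi_1,\dots,\xi_j$. Conditionally on these variables, the $j$th factor is the density that makes $\xi_{j+1}+\eta_j$ standard Gaussian. Integrate out $\xi_N,U_{\z,N-1},\xi_{N-1},\dots$ in this order. We find that $E[L]=1$, and that the law of $(U_{\z,j},\xi_{j+1}+\eta_j)_{j<N}$ under $L\,dP$ is the law of $(U_{\z,j},\xi_{j+1})_{j<N}$ under $P$. This proves the formula for $Q^N\psi(y')$. Finally, $L^2=L(2\eta)\exp(\sum_{j<N}\|\eta_j\|^2)$, and $E[L(2\eta)]=1$ for the same reason.
\end{proof}

\begin{theorem}\label{thm_contr}
There is $c\ge e^{-K(\beta+d)}$ such that, for all $\varphi\in\mathcal C$, $k\ge0$ and $y,y'$,
\[
|Q^k\varphi(y)-Q^k\varphi(y')|\le Ce^{-ck\lambda}\rho_0(y,y').
\]
\end{theorem}
\begin{proof}
We may assume $\varphi(0)=0$, so that $|\varphi|\le KH$. For a pair $y,y'$, write $S:=H(y)+H(y')$ and take $L$ from Lemma \ref{lem_shift}.

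\emph{Step 1: decay of oscillations.} If $S<8R$, then $\beta\|y-y'\|^2\le K(\beta+d)$ by (\ref{Hquad}). The Cauchy--Schwarz inequality gives
\[
1=(E[L])^2\le E[L\wedge1]\,E[L(L\vee1)]\le E[L\wedge1]\,(1+E[L^2]).
\]
For such pairs, therefore, $E|L-1|=2-2E[L\wedge1]\le2-2\theta$, where $\theta:=(1+e^{K(\beta+d)})^{-1}\le1/2$. Put
\[
J:=\frac{2R}\theta,\qquad[\psi]:=\sup_{y,y'}\frac{|\psi(y)-\psi(y')|}{2J+H(y)+H(y')}.
\]
Suppose $[\psi]\le1$. After subtracting the constant $\sup(\psi-J-H)$ from $\psi$, we have $|\psi|\le J+H$. For every pair $y,y'$, Lemma \ref{lem_shift} then yields
\[
|Q^N\psi(y')-Q^N\psi(y)|\le J\,E|L-1|+E[(L+1)H(Y_N^y)]\le J\,E|L-1|+S/4+2R .
\]
If $S<8R$, use $J\,E|L-1|\le2J-4R$. If $S\ge8R$, use $E|L-1|\le2$ and $2R\le S/2-2R$. In both cases the right side is at most
\[
2J-2R+3S/4\le(1-\theta/2)(2J+S).
\]
Hence $[Q^N\psi]\le(1-\theta/2)[\psi]$. By (\ref{drift}), $[Q^j\varphi]\le K$ for all $j$. It follows that
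\begin{equation}\label{harris}
[Q^k\varphi]\le K(1-\theta/2)^{\lfloor k/N\rfloor}\le Ke^{-ck\lambda},\qquad c:=\theta\kappa/6 .
\end{equation}
Since $J\le C$, this proves the theorem when $\|y-y'\|\ge1$.

\emph{Step 2: nearby points.} Let $\|y-y'\|<1$, and note that $cN\lambda\le1$. Suppose first that $k\ge N$. By (\ref{harris}), the function $\psi:=Q^{k-N}\varphi-Q^{k-N}\varphi(0)$ satisfies $|\psi|\le Ce^{-ck\lambda}H$. Also $\|L-1\|_2^2\le e^{K\beta\|y-y'\|^2}-1\le e^{K\beta}\|y-y'\|^2$ by convexity. Using Lemma \ref{lem_finite}, we get
\[
|Q^k\varphi(y')-Q^k\varphi(y)|=|E[(L-1)\psi(Y_N^y)]|\le\|L-1\|_2\,\|\psi(Y_N^y)\|_2\le Ce^{-ck\lambda}\|y-y'\|H(y).
\]
If $k<N$, drive both chains by the same noise. Since $\varphi\in\mathcal C$, Lemma \ref{lem_finite} gives $E|\varphi(Y_k^y)-\varphi(Y_k^{y'})|\le C\|y-y'\|S$. This suffices because $e^{-ck\lambda}\ge e^{-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_sampling}}\label{sec_sampling}
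We compare one step of the algorithm with a step that has the same noise and preserves $\pi_\z$ exactly. Theorem \ref{thm_contr} then lets us sum the one-step errors.

\begin{lemma}\label{lem_step}
If $|\psi(y)-\psi(y')|\le\rho_0(y,y')$ for all $y,y'$, then $|\pi_\z(Q\psi)-\pi_\z(\psi)|\le C\lambda(\lambda+\sqrt\delta)$.
\end{lemma}
\begin{proof}
Let $Y_0=(X_0,V_0)\sim\pi_\z$, and let $Y_1$ be given by (\ref{algo}). Let $(\bar x_t,\bar v_t)$ solve $\bar x'=\bar v$, $\bar v'=-\nabla F_\z(\bar x)$ with initial value $Y_0$. This flow conserves $F_\z(x)+\|v\|^2/2$. It also preserves volume, by Liouville's theorem, which extends to Lipschitz $\nabla F_\z$ by mollification. So it preserves $\pi_\z$. Under $\pi_\z$ the velocity is $N(0,\beta^{-1}I)$ and independent of the position. Hence
\[
\bar Y:=\big(\bar x_\lambda,\ \sqrt{1-2\gamma\lambda}\;\bar v_\lambda+s\,\xi_1\big)
\]
has law $\pi_\z$ as well. The vector field of the flow is $K$-Lipschitz and has norm at most $B$ at the origin, so
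\[
\|\bar x_\lambda-X_0-\lambda V_0\|+\|\bar v_\lambda-V_0+\lambda\nabla F_\z(X_0)\|\le K\lambda^2(1+\|Y_0\|).
\]
Moreover $|\sqrt{1-2\gamma\lambda}-(1-\gamma\lambda)|\le2\gamma^2\lambda^2$. The Gaussian terms cancel in $Y_1-\bar Y$, which leaves
\[
\|Y_1-\bar Y\|\le K\lambda^2(1+\|Y_0\|)+\lambda\|g(X_0,U_{\z,0})-\nabla F_\z(X_0)\| .
\]
Assumption \ref{as_var} and Lemma \ref{lem_gibbs} give $\|Y_1-\bar Y\|_2\le C\lambda(\lambda+\sqrt\delta)$. Finally,
\[
|E[\psi(Y_1)-\psi(\bar Y)]|\le K\|Y_1-\bar Y\|_2\,\|H(Y_1)+H(\bar Y)\|_2 ,
\]
and the last factor is at most $C$ by Lemmas \ref{lem_finite} and \ref{lem_gibbs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_sampling}]
For $\varphi\in\mathcal C$,
\begin{equation}\label{telescope}
\mu_{\z,k}(\varphi)-\pi_\z(\varphi)=\big[\mu_0(Q^k\varphi)-\pi_\z(Q^k\varphi)\big]+\sum_{j<k}\big[\pi_\z(Q^{j+1}\varphi)-\pi_\z(Q^j\varphi)\big].
\end{equation}
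By Theorem \ref{thm_contr}, the first bracket has absolute value at most $Ce^{-ck\lambda}\W_{\rho_0}(\mu_0,\pi_\z)$. By the same theorem and Lemma \ref{lem_step}, the $j$th summand has absolute value at most $Ce^{-cj\lambda}\lambda(\lambda+\sqrt\delta)$. Since $\sum_{j\ge0}\lambda e^{-cj\lambda}\le1+1/c\le C$, the first assertion follows.

For the second, consider the metric $D(y,y'):=\|y-y'\|+\big\|\,\|y\|y-\|y'\|y'\,\big\|$. The triangle inequality gives $D(y,y')\le\|y-y'\|(1+\|y\|+\|y'\|)$, so every function that is $1$-Lipschitz for $D$ belongs to $\mathcal C$. Also
\[
\big\langle\|y\|y-\|y'\|y',\,y-y'\big\rangle=\tfrac12(\|y\|+\|y'\|)\big(\|y-y'\|^2+(\|y\|-\|y'\|)^2\big)\ge\tfrac12\|y-y'\|^3,
\]
so $\|y-y'\|^p\le\|y-y'\|+\|y-y'\|^2\le2D(y,y')$. Kantorovich--Rubinstein duality \cite[Chapter 5]{v} states that, for laws with finite first moments on a Polish space with metric $D$, $\W_D(\nu,\nu')$ is the supremum of $\nu(\varphi)-\nu'(\varphi)$ over $1$-Lipschitz $\varphi$. Therefore $\W_p(\mu_{\z,k},\pi_\z)^p\le2\W_D(\mu_{\z,k},\pi_\z)\le C\mathcal E_k(\z)$.
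\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}\label{sec_mainproof}
We bound the three terms of (\ref{decomp}) in turn.

\subsubsection{The first term $\mathcal T_1$}
Since $\|\nabla f(x,z)\|\le M\|x\|+B$, integration along a segment gives
\begin{equation}\label{floc}
|f(x,z)-f(x',z)|\le\big(M(\|x\|+\|x'\|)/2+B\big)\|x-x'\| ,
\end{equation}
and the same bound holds for $F$. Thus $F/K\in\mathcal C$, and Theorem \ref{thm_sampling} gives $|\mu_{\z,k}(F)-\pi_\z(F)|\le C\mathcal E_k(\z)$. This is the bound required for (a).

Alternatively, as in \cite{pw,cr}, integrate the bound (\ref{floc}) for $F$ against a coupling and apply H\"older's inequality:
\[
|\mu_{\z,k}(F)-\pi_\z(F)|\le(M\sigma+B)\W_p(\mu_{\z,k},\pi_\z)\le(M\sigma+B)\big(C\mathcal E_k(\z)\big)^{1/p}.
\]
Now use the subadditivity of $t\mapsto t^{1/p}$, together with $\lambda\le1$ and $\rho_0\le C_\rho\rho$. The right side is then at most $\mathcal B_1(\z)$, with
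\begin{equation}\label{constants}
\tilde C=C^{1/p},\qquad C_*=(CC_\rho)^{1/p},\qquad c_*=c/p .
\end{equation}
Averaging over the data gives $\mathcal T_1\le E[\mathcal B_1(\Z)]$.

\subsubsection{The second term $\mathcal T_2$}
Let $\Z'$ be obtained from $\Z$ by replacing $Z_1$ with an independent copy $Z_1'$. Put $\Delta:=f(\cdot,Z_1')-f(\cdot,Z_1)$. Since $\pi_\Z$ is symmetric in the data, $\mathcal T_2=E[\pi_\Z(\Delta)]$. Exchanging $Z_1$ and $Z_1'$ shows that also $\mathcal T_2=-E[\pi_{\Z'}(\Delta)]$. Moreover, $\log(d\pi_\Z/d\pi_{\Z'})$ equals $\beta\Delta/n$ plus a constant. Hence
\begin{equation}\label{symkl}
\mathcal T_2=\frac12E[\pi_\Z(\Delta)-\pi_{\Z'}(\Delta)]=\frac n{2\beta}E\big[\KL(\pi_\Z\,|\,\pi_{\Z'})+\KL(\pi_{\Z'}\,|\,\pi_\Z)\big].
\end{equation}
These relative entropies equal those of the $x$-marginals. We have $\|\nabla\Delta(x)\|^2\le8(M^2\|x\|^2+B^2)$. By (\ref{lsi}) and Lemma \ref{lem_gibbs}, each of the two entropies is therefore at most
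\[
\frac{4c_{LS}\beta^2}{n^2}\Big(\frac{M^2}m(b+d/\beta)+B^2\Big).
\]
Thus $\mathcal T_2\le\mathcal B_2$.

For (b), fix $\z,\z'$ differing in one entry, and let $Q$ be the transition operator with the exact gradient $g=\nabla F_\z$. The proof of Lemma \ref{lem_step} does not use (\ref{unbiased}), and $\|\nabla F_\z(x)-\nabla F_{\z'}(x)\|^2\le8n^{-2}(M^2\|x\|^2+B^2)$. So that lemma holds for this $Q$ with either of the measures $\pi_\z,\pi_{\z'}$, and with $\delta=4/n^2$. Apply (\ref{telescope}) to both measures and subtract. Letting $k\to\infty$ and then $\lambda\to0$, we obtain $|\pi_\z(\varphi)-\pi_{\z'}(\varphi)|\le C/n$ for all $\varphi\in\mathcal C$. By (\ref{floc}), $\Delta/K\in\mathcal C$, so the first equality in (\ref{symkl}) gives $\mathcal T_2\le C/n$. This proves (b), because $\mathcal B_2\ge4c_{LS}M^2/(mn)$.

\subsubsection{The third term $\mathcal T_3$}
We reproduce the argument of \cite{rrt}. Let $\Gamma:=\int e^{-\beta F_\z(x)}dx$ and $\tau:=(b+d/\beta)/(md)$. The relative entropy of the $x$-marginal of $\pi_\z$ with respect to $N(0,\tau I)$ is non-negative, and $\pi_\z(\|x\|^2)\le\tau d$ by Lemma \ref{lem_gibbs}. Hence
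\[
\beta\pi_\z(F_\z)\le-\log\Gamma+\frac d2\log(2\pi\tau)+\frac d2 .
\]
If $x_\z$ minimizes $F_\z$, then $F_\z(x)\le\min F_\z+M\|x-x_\z\|^2/2$. So $\Gamma\ge e^{-\beta\min F_\z}(2\pi/(\beta M))^{d/2}$, and
\[
\pi_\z(F_\z)-\min F_\z\le\frac d{2\beta}\log(e\tau\beta M)=\mathcal B_3 .
\]
Since $E[\min F_\Z]\le\min_xE[F_\Z(x)]=F^*$, we conclude that $\mathcal T_3\le\mathcal B_3$. This proves Theorem \ref{thm_main}.\qed

\section{Technical lemmas}\label{sec_tech}
\begin{lemma}\label{lem_drift}
Inequality (\ref{drift}) holds for some $\kappa=1/K\le1$ and $R=K(1+d/\beta)$.
\end{lemma}
\begin{proof}
Start the chain at $(x,v)$ and abbreviate $g=g(x,U_{\z,0})$. By Assumption \ref{as_lip} and (\ref{unbiased}),
\begin{align*}
F_\z(X_1)&\le F_\z(x)+\lambda\langle v,\nabla F_\z(x)\rangle+M\lambda^2\|v\|^2/2,\\
E\|\gamma X_1+V_1\|^2&=\|\gamma x+v\|^2-2\lambda\langle\gamma x+v,\nabla F_\z(x)\rangle+\lambda^2E\|g\|^2+s^2d,\\
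E\|V_1\|^2&=\|v\|^2-2\lambda\langle v,\gamma v+\nabla F_\z(x)\rangle+\lambda^2E\|\gamma v+g\|^2+s^2d .
\end{align*}
Add these with weights $1,\frac14,\frac14$. The terms $\langle v,\nabla F_\z(x)\rangle$ cancel. Using $\|g\|^2\le2M^2\|x\|^2+2B^2$, Assumption \ref{as_diss} and then (\ref{step}), we get
\begin{align*}
QH-H&\le-\frac{\gamma\lambda}2\big(\|v\|^2+m\|x\|^2-b\big)+\frac{\lambda^2}2\big((M+\gamma^2)\|v\|^2+3M^2\|x\|^2+3B^2\big)+\frac{\gamma\lambda d}\beta\\
&\le-\frac{\gamma\lambda}4\big(\|v\|^2+m\|x\|^2\big)+K\lambda(1+d/\beta).
\end{align*}
By (\ref{Hquad}), this gives $QH\le(1-\kappa\lambda)H+\kappa\lambda R$ for suitable $\kappa$ and $R$. Iterating yields (\ref{drift}).
\end{proof}

\begin{lemma}\label{lem_finite}
For $j\le N$, chains driven by the same noise satisfy $\|Y_j^y-Y_j^{y'}\|\le K\|y-y'\|$ and $\|H(Y_j^y)\|_2\le CH(y)$.
\end{lemma}
\begin{proof}
The map $G(y,u):=(v,-\gamma v-g(x,u))$ is $K$-Lipschitz in $y$, with $\|G(0,u)\|\le B$, and
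\[
Y_j^y=y+\lambda\sum_{i<j}G(Y_i^y,U_{\z,i})+\Big(0,\ s\sum_{i=1}^j\xi_i\Big).
\]
Since $j\lambda\le K$, the discrete Gr\"onwall lemma gives the first bound. The Gaussian term has $L^4$ norm at most $K\sqrt{d/\beta}$, so $\|Y_j^y\|_4\le\|y\|+C+K\lambda\sum_{i<j}\|Y_i^y\|_4$. Gr\"onwall's lemma now gives $\|Y_j^y\|_4\le C(1+\|y\|)$, and the second bound follows from (\ref{Hquad}).
\end{proof}

\begin{lemma}\label{lem_gibbs}
We have $\pi_\z(\|x\|^2)\le(b+d/\beta)/m$ and $\pi_\z(\|y\|^4)\le C$.
\end{lemma}
\begin{proof}
For a unit vector $e$ and $t>0$, Assumption \ref{as_diss} gives $\frac d{dt}F_\z(te)\ge mt-b/t$. So $F_\z$ grows quadratically and we may integrate by parts. For $j=0,2$,
\[
(d+j)\,\pi_\z(\|x\|^j)=\beta\,\pi_\z\big(\|x\|^j\langle x,\nabla F_\z(x)\rangle\big)\ge\beta m\,\pi_\z(\|x\|^{j+2})-\beta b\,\pi_\z(\|x\|^j).
\]
This bounds the second and fourth moments of $x$. The velocity has law $N(0,\beta^{-1}I)$.
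\end{proof}

\begin{lemma}\label{lem_rho}
We have $\rho_0\le C_\rho\,\rho$, where $C_\rho:=K/\big(h(1)\min\{1,\alpha_c\}\min\{1,\beta\varepsilon_c\}\big)$.
\end{lemma}
\begin{proof}
The argument $r$ of $h$ in the definition of $\rho$ is at least $\min\{1,\alpha_c\}\|y-y'\|/(1+\gamma)$. Concavity and monotonicity give $h(r)\ge h(1)\min\{1,r\}$. Since $\gamma^2\|x\|^2\le2\|\gamma x+v\|^2+2\|v\|^2$ and $\lambda_c\le1/4$, we have $\mathcal V\ge\beta(H-1)/2$. So the second factor of $\rho$ is at least $\min\{1,\beta\varepsilon_c\}(H(y)+H(y'))/2$. Now apply (\ref{Hquad}).
\end{proof}

\subsection{Dependence of the constants on the parameters}\label{sec_const}
This subsection compares our constants with those of \cite{cr}. It is not used in the proofs above.

\emph{Step size.} The time blocks in \cite{cr} have length $\lfloor1/\lambda\rfloor$, which requires $\lambda\le1$. The proof of Lemma 5.5 there also requires $\lambda<\gamma\lambda_c/(2K_1)$, for constants that satisfy $\lambda_c\le\min\{1/4,2m/\gamma^2\}$ and $K_1\ge\max\{48M^2/\gamma^2,\,3(M+\gamma^2)/2\}$. These conditions force $\lambda\le\gamma m/(48M^2)$ and $\lambda\le\gamma/(12(M+\gamma^2))$, so they imply (\ref{step}).

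\emph{Dimension and temperature.} Take the parameters of $\rho$ as in \cite{cr}. By \cite[(2.18)--(2.22)]{egz}, there is $\Lambda_c$ with $6/5\le\Lambda_c\le K(\beta+d)$ such that $h'\ge\frac12e^{-2-\Lambda_c}$ on $(0,\sqrt{8\Lambda_c/(\beta M)})$. The same formulas give $\alpha_c\ge M\gamma^{-2}$ and $\varepsilon_c\ge e^{-K(\beta+d)}$. Hence $C_\rho\le C$. For $\beta\ge1$, (\ref{constants}) then gives
\[
\max\{\tilde C,\ C_*,\ 1/c_*\}\le e^{K(\beta+d)} .
\]
This is the order found in \cite[Section 5.1]{cr}. We have not optimized $K$.

\emph{Other values of $C_*$ and $c_*$.} Theorem 2.9 of \cite{cr} leaves these constants unspecified, but its proof takes them from a convergence bound for the diffusion
\[
d\widehat X_t=\widehat V_t\,dt,\qquad d\widehat V_t=-(\gamma\widehat V_t+\nabla F_\z(\widehat X_t))\,dt+\sqrt{2\gamma/\beta}\,dW_t ,
\]
where $W$ is a standard Brownian motion. Our argument accepts those values too. Let $\nu_t$ be the law of $\widehat Y_t=(\widehat X_t,\widehat V_t)$, with $\nu_0=\mu_0$. Assume that $\mu_0$ has a finite fourth moment, and let $C'$ denote constants of the form $C(1+\mu_0(\|y\|^4))$. The generator $\mathcal A$ of the diffusion satisfies
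\[
\mathcal AH=-\frac\gamma2\big(\|v\|^2+\langle x,\nabla F_\z(x)\rangle\big)+\frac{\gamma d}\beta,\qquad
\mathcal A(H^2)=2H\mathcal AH+\frac{2\gamma}\beta\|\nabla_vH\|^2\le-\frac{H^2}K+C .
\]
Hence $\sup_t\nu_t(H^2)\le C'$, and $\|\widehat Y_{t+u}-\widehat Y_t\|_2\le\sqrt{C'u}$ for $u\le1$. So one step of (\ref{algo}) from $\widehat Y_t$, driven by $(W_{t+\lambda}-W_t)/\sqrt\lambda$, lies within $\sqrt{C'}\lambda(\sqrt\lambda+\sqrt\delta)$ of $\widehat Y_{t+\lambda}$ in $L^2$. For $\psi$ as in Lemma \ref{lem_step}, the Cauchy--Schwarz inequality gives $|\nu_t(Q\psi)-\nu_{t+\lambda}(\psi)|\le C'\lambda(\sqrt\lambda+\sqrt\delta)$. Apply this and Theorem \ref{thm_contr} to each term of
\[
\mu_{\z,k}(\varphi)-\nu_{k\lambda}(\varphi)=\sum_{j<k}\big[\nu_{j\lambda}(Q^{k-j}\varphi)-\nu_{(j+1)\lambda}(Q^{k-j-1}\varphi)\big].
\]
Summing and using duality as in Section \ref{sec_sampling}, we obtain
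\[
\W_p(\mu_{\z,k},\nu_{k\lambda})^p\le C'(\sqrt\lambda+\sqrt\delta),\qquad k\ge0,\quad1\le p\le2 ,
\]
which is Theorem 2.8 of \cite{cr}. By the triangle inequality, the risk bound of Theorem \ref{thm_main} then holds with $\tilde C=(C')^{1/p}$ and any pair $(C_*,c_*)$ for which $\W_p(\nu_t,\pi_\z)\le C_*\W_\rho(\mu_0,\pi_\z)^{1/p}e^{-c_*t}$ for all $t$ and $\z$. This includes the pair that \cite{cr} derives from \cite{egz}.

\end{document}
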